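# Pairwise Comparisons: A Shorter Proof for Lexicographic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits multiobjective stochastic linear bandits under lexicographic ordering with a known trade-off parameter. Xue, Lin, Zhang and Zhang (2025) stated an $\widetilde O(d\sqrt T)$ regret bound on every objective for their algorithm MTLO, where $d$ is the dimension and $T$ is the horizon. We derive it from one deterministic observation about pairs of arms and two standard facts about least squares. For the unmodified algorithm we obtain the published inequality, with its constants, when $d\ge2$ and either the norm bound $U$ on the parameters is at most $2$ or $T$ exceeds an explicit threshold. Counterexamples show that the published statement is false if either condition is dropped. Adjusting two constants in MTLO restores it for all $d$, all $U$ and all $T\ge2$. For compact arm sets, the same observation shows that MTLO's multi-stage loop can be replaced by a single filtering pass.

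## Introduction

Many sequential decision problems have several objectives that are ranked by importance. Multiobjective stochastic linear bandits (MOSLB) model them as follows. In round $t\in[T]=\{1,\dots,T\}$, an agent sees an arm set $\mathcal D_t$ in the unit ball of $\mathbb R^d$, plays $x_t\in\mathcal D_t$, and receives a reward $y_t^i=\mu^i(x_t)+\eta_t^i$ for each objective $i\in[m]$. With $\mathcal F_{t-1}$ denoting the history, we assume¹

$$\mu^i(x)=\langle\theta_*^i,x\rangle,\qquad \|\theta_*^i\|\le U,\qquad \mathbb E\big[e^{\beta\eta_t^i}\mid x_t,\mathcal F_{t-1}\big]\le e^{\beta^2R^2/2}\quad(\beta\in\mathbb R).\tag{1}$$

The optimal arm $x_t^*$ maximizes $(\mu^1,\dots,\mu^m)$ over $\mathcal D_t$ in lexicographic order. The regret on objective $i$ is $R^i(T)=\sum_{t=1}^T\big(\mu^i(x_t^*)-\mu^i(x_t)\big)$. The agent knows a trade-off parameter $\lambda\ge0$ such that, for all $t$, all $x\in\mathcal D_t$ and all $i\in[m]$,

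$$\mu^i(x)-\mu^i(x_t^*)\le\lambda\max_{j<i}\big(\mu^j(x_t^*)-\mu^j(x)\big),\tag{2}$$

where the empty maximum is $0$. For a confidence parameter $\delta\in(0,1)$, write

$$\Lambda_i=1+\lambda+\dots+\lambda^{i-1},\qquad \gamma_t=R\sqrt{d\ln(2mt/\delta)}+U,\qquad L_T=\ln(1+T/d).$$

The main result of Xue et al. (2025, Theorem 2) asserts that, with probability at least $1-\delta$, their algorithm MTLO satisfies

$$R^i(T)\le4\Lambda_i\Big(\sqrt T+10\gamma_T\ln T\sqrt{dT}\Big)\quad\text{for all }i\in[m].\tag{3}$$

MTLO nests a filter over the objectives inside a loop over stages. The usual way to analyze such a filter is a joint induction showing that the optimal arm survives and that the other survivors are close to it. The usual way to analyze such a loop is to sort the rounds by their final stage, bound the size of each class, and recombine the classes.

Our proof needs neither the joint induction nor the sorting. *Any* two arms that pass the test for an objective are close on that objective, whether or not the optimal arm is still present. Given this, one line shows that the optimal arm passes the next test. The regret of a round is then controlled by the confidence width of the played arm, and the widths are summed once.

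This argument proves (3) for MTLO when $d\ge2$ and either $U\le2$ or $T\ge dU^2\gamma_T^2$ (Theorem 2). The published statement omits these two conditions, but we show that it is false without either one. With two constants adjusted, MTLO satisfies (3) for all $d$, $U$ and $T\ge2$ (Corollary 1). For compact arm sets and $T\ge2$, an algorithm with no stages does so too (Theorem 1 and Remark 1).

¹ Xue et al. write the sub-Gaussian condition for $y_t^i$ itself. Taken literally, this forces every played arm to have mean zero. We use the usual centered condition, which is weaker.

## Related Work

This section records the origin of each ingredient. For a positive definite matrix $V$, we write $\|x\|_V=\sqrt{x^\top Vx}$.

### Stochastic Bandits

Auer (2002) introduced a loop with thresholds $2^{-s}$ for linear bandits, and Chu et al. (2011) adapted it to ridge regression. Their stages keep separate samples, so their analyses count the rounds of each stage separately. The comparison between an explored arm's gap and its width is implicit in those analyses. MTLO shares one estimator among all stages, which lets us sum that comparison directly. We do so with the tools of Dani, Hayes, and Kakade (2008) and Abbasi-Yadkori, Pál, and Szepesvári (2011).

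Discarding an arm whose confidence interval lies below another's is classical (Even-Dar, Mannor, and Mansour 2006). Sampling the most uncertain remaining candidate is also a known rule (Zuluaga et al. 2013; Sui et al. 2015).

### Multiobjective Bandits

Hüyük and Tekin (2021) filtered finitely many arms one objective at a time, and Xue et al. (2024) treated lexicographic Lipschitz bandits. The closest work is Xue et al. (2025). We take from it condition (2), the idea of enlarging the intervals of later objectives, and the enlargement factors. Our Proposition 1 is a pairwise form of its Proposition 1, proved from scratch. Its proceedings text contains no proofs, so our comparison is with the route outlined there and with the standard analysis of the loop.

Two later algorithms avoid stages when the arm set is fixed: LexElim-In for multi-armed bandits (Xue et al. 2026a) and Lexi-LowGLM for matrix bandits (Xue et al. 2026b). Both play the most uncertain active arm, use its width as a common tolerance, and carry the survivors into the next round. The last step is unavailable when $\mathcal D_t$ changes. Xue et al. (2026b) also analyze a scalarized upper confidence rule. Its bound has the factor $\sum_{j=1}^m(1+\lambda)^{j-1}$ on every objective, including the first, so it does not yield (3).

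## Algorithms

We begin with a one-pass algorithm, which displays the idea in its plainest form, and then apply the same proposition to MTLO. Both algorithms use the quantities

$$V_t=I_d+\sum_{\tau<t}x_\tau x_\tau^\top,\quad \hat\theta_t^i=V_t^{-1}\sum_{\tau<t}y_\tau^ix_\tau,\quad \hat y_t^i(x)=\langle\hat\theta_t^i,x\rangle,\quad w_t(x)=\gamma_t\|x\|_{V_t^{-1}}.$$

Complete proofs are in Appendices A–D.

### Warm-up: One Pass

Suppose each arm $x$ in a set $\mathcal D\subseteq\mathcal D_t$ has scores $f^1(x),\dots,f^m(x)$ and a radius $r(x)$. The *pairwise filter* starts from $\mathcal D^0=\mathcal D$ and sets, for $i=1,\dots,m$,

$$\mathcal D^i=\Big\{x\in\mathcal D^{i-1}:\ f^i(z)-f^i(x)\le(2\Lambda_i-1)\big(r(x)+r(z)\big)\ \text{ for all }z\in\mathcal D^{i-1}\Big\}.\tag{4}$$

In words, the intervals $f^i(x)\pm r(x)$ are enlarged by the factor $2\Lambda_i-1$, and an arm is removed if its interval lies entirely below another. The remaining intervals therefore intersect pairwise.

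**Proposition 1** *Suppose that $|f^i(x)-\mu^i(x)|\le r(x)$ for all $x\in\mathcal D$ and $i\in[m]$. Then, for every $i\in[m]$,*

$$|\mu^i(x)-\mu^i(z)|\le2\Lambda_i\big(r(x)+r(z)\big)\quad\text{for all }x,z\in\mathcal D^i.\tag{5}$$

*If moreover (2) holds and $x_t^*\in\mathcal D$, then $x_t^*\in\mathcal D^m$.*

The gap of a survivor is thus controlled by its own radius and that of $x_t^*$. Playing the survivor with the largest radius takes care of both.

> **Algorithm 1: One Pass.** In round $t$:
> 1. Apply (4) with $\mathcal D=\mathcal D_t$, $f^i=\hat y_t^i$ and $r=w_t$.
> 2. Play an arm $x_t\in\arg\max_{x\in\mathcal D^m}w_t(x)$.

**Theorem 1** *Suppose that (1) and (2) hold, $d\ge2$, and the arm sets are compact. With probability at least $1-\delta$, for all $T\ge1$ and $i\in[m]$, Algorithm 1 satisfies*

$$R^i(T)\le4\Lambda_i\gamma_T\sqrt{2dTL_T}.$$

**Remark 1** For $T\ge2$ and every $U$, this is smaller than the bound in (3), by inequality (10) below. If $d=1$, append a zero coordinate to every arm. This at most doubles $\gamma_T\sqrt d$, so (3) still follows. Algorithm 1 does not need to know $T$.

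### Original Algorithm: MTLO

The filter of Xue et al. (2025), $\mathrm{LOAF}(\mathcal D,W)$, is applied to sets on which $w_t\le W$. Let $u_t^i=\hat y_t^i+w_t$. For $i=1,\dots,m$ in turn, LOAF keeps the arms whose value of $u_t^i$ is within

$$(2+4\lambda+\dots+4\lambda^{i-1})W=(4\Lambda_i-2)W$$

of the largest value among the remaining arms. This is exactly the pairwise filter (4) with

$$f^i=u_t^i-W,\qquad r\equiv W.\tag{6}$$

> **Algorithm 2: MTLO (Xue et al. 2025).** In round $t$, start with $\mathcal D=\mathcal D_t$ and $s=s_0$, where $s_0=1$. Repeat until an arm is played:
>
> (a) If $w_t\le T^{-1/2}$ on $\mathcal D$, play a random arm of $\mathrm{LOAF}(\mathcal D,T^{-1/2})$.
>
> (b) Otherwise, if some $x\in\mathcal D$ has $w_t(x)>2^{-s}$, play such an arm.
>
> (c) Otherwise, replace $\mathcal D$ by $\mathrm{LOAF}(\mathcal D,2^{-s})$ and $s$ by $s+1$.

The loop ends because (c) cannot occur once $2^{-s}\le T^{-1/2}$. To bound the regret of a round, we apply (5) only to its *last* call of LOAF.

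**Theorem 2** *Suppose that (1) and (2) hold and $d\ge2$. With probability at least $1-\delta$, for all $i\in[m]$, MTLO satisfies*

$$R^i(T)\le4\Lambda_i\Big(\sqrt T+2\gamma_T\sqrt{2dTL_T}\Big)+\mathbb I(U>2)\cdot16U\gamma_T^2dL_T.\tag{7}$$

*In particular, (3) holds with probability at least $1-\delta$ if $U\le2$ or $T\ge dU^2\gamma_T^2$.*

**Remark 2** The number of stages never enters the proof. Accordingly, the leading term of (7) has $\sqrt{L_T}$ where (3) has $\ln T$. The last term pays for rounds in which an arm is played before any filtering.

**Corollary 1** *Suppose that (1) and (2) hold, with any $d\ge1$, $U>0$ and $T\ge2$. Run MTLO from $s_0=\min\{1,\lfloor\log_2(4/U)\rfloor\}$, and use $\max\{d,2\}$ in place of $d$ when computing the widths. Then (3) holds with probability at least $1-\delta$.*

For $d\ge2$ and $U\le2$, these adjustments leave MTLO unchanged.

## Further Discussion

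This section explains why Theorem 2 carries two conditions. The proofs of our upper bounds do not depend on it.

**The condition on $U$.** Take $m=1$, $d=2$, $R=1$, $\delta=1/2$, $U=\sqrt T$, $\theta_*^1=Ue_1$, $\mathcal D_t=\{0,-e_1\}$ and no noise. Since $V_t\preceq tI_d$, we have $w_t(-e_1)\ge\gamma_t/\sqrt t>1$, while $w_t(0)=0$. Rule (b) therefore plays $-e_1$ in every round. The regret is $T^{3/2}$, whereas the right side of (3) is $O(T\ln T)$.

The value $2$ is the exact limit for (3) to hold at all horizons. Take $T=m=1$, arms $\pm e_1$ and $\theta_*^1=\pm Ue_1$. For one of the two signs, any algorithm has regret $2U$ with probability at least $1/2$, and the right side of (3) equals $4$. This is also why Corollary 1 requires $T\ge2$.

**The condition on $d$.** Gaussian tails require the term $2\ln(1/\delta)$ under the square root of the confidence radius, and $\gamma_t$ provides $d\ln(1/\delta)$. For $d=1$ the shortfall matters. Appendix E gives an instance with $U=2$ and $T\ge dU^2\gamma_T^2$ on which MTLO violates (3) with probability greater than $\delta$.

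## Conclusion and Future Work

We reduced the regret analysis of MTLO to a statement about two surviving arms and a single sum of widths. The argument recovers the published bound under the conditions of Theorem 2, and it covers the remaining cases with $T\ge2$ after two constants are adjusted. For compact arm sets it also removes the need for stages. Since Proposition 1 does not use linearity, a natural next step is to apply it to other reward models with changing arm sets.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved Algorithms for Linear Stochastic Bandits. In *Advances in Neural Information Processing Systems 24*, 2312–2320.

Auer, P. 2002. Using Confidence Bounds for Exploitation-Exploration Trade-offs. *Journal of Machine Learning Research*, 3: 397–422.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual Bandits with Linear Payoff Functions. In *Proceedings of AISTATS*, 208–214.

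Dani, V.; Hayes, T. P.; and Kakade, S. M. 2008. Stochastic Linear Optimization under Bandit Feedback. In *Proceedings of COLT*, 355–366.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems. *Journal of Machine Learning Research*, 7: 1079–1105.

Hüyük, A.; and Tekin, C. 2021. Multi-objective Multi-armed Bandit with Lexicographically Ordered and Satisficing Objectives. *Machine Learning*, 110(6): 1233–1266.

Sui, Y.; Gotovos, A.; Burdick, J.; and Krause, A. 2015. Safe Exploration for Optimization with Gaussian Processes. In *Proceedings of ICML*.

Xue, B.; Cheng, J.; Liu, F.; Wang, Y.; and Zhang, Q. 2024. Multiobjective Lipschitz Bandits under Lexicographic Ordering. In *Proceedings of AAAI*, 16238–16246.

Xue, B.; Lin, X.; Zhang, X.; and Zhang, Q. 2025. Multiple Trade-offs: An Improved Approach for Lexicographic Linear Bandits. In *Proceedings of AAAI*. doi:10.1609/aaai.v39i20.35491.

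Xue, B.; Wan, Y.; Lu, Z.; and Zhang, Q. 2026a. Beyond the Lower Bound: Bridging Regret Minimization and Best Arm Identification in Lexicographic Bandits. In *Proceedings of AAAI*. arXiv:2511.05802.

Xue, B.; Cheng, J.; Jing, H.; Li, H.; and Qiu, S. 2026b. Efficient Online Lexicographic Generalized Low-Rank Matrix Bandits. arXiv:2608.04324.

Zuluaga, M.; Sergent, G.; Krause, A.; and Püschel, M. 2013. Active Learning for Multi-Objective Optimization. In *Proceedings of ICML*.

## Appendix A: Standard Facts

The upper bounds rely on one quoted result, the single-objective confidence ellipsoid of Abbasi-Yadkori, Pál, and Szepesvári (2011, Theorem 2). Under (1), for fixed $i$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,

$$\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le R\sqrt{\ln\det V_t+2\ln(1/\delta')}+U\quad\text{for all }t\ge1.$$

Take $\delta'=\delta/m$. For $d\ge2$ the right side is at most $\gamma_t$, because $\det V_t\le t^d$. By a union bound and Cauchy–Schwarz, with probability at least $1-\delta$,

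$$|\hat y_t^i(x)-\mu^i(x)|\le w_t(x)\quad\text{for all }t,\ i,\ x.\tag{8}$$

The second fact is the elliptical potential bound. Let $q_t=\|x_t\|_{V_t^{-1}}^2\le1$. Then $q_t\le2\ln(1+q_t)$ and $\det V_{t+1}=(1+q_t)\det V_t$. Hence $\sum_{t\le T}q_t\le2\ln\det V_{T+1}\le2dL_T$, where the last step uses AM–GM and $\operatorname{tr}V_{T+1}\le d+T$. Since $\gamma_t\le\gamma_T$, this and Cauchy–Schwarz give

$$\sum_{t\le T}w_t(x_t)^2\le2\gamma_T^2dL_T,\qquad\sum_{t\le T}w_t(x_t)\le\gamma_T\sqrt{2dTL_T}.\tag{9}$$

For comparing constants, note that $d,T\ge2$ implies $1+T/d\le T$ and $\ln T>1/2$, so

$$L_T\le\ln T,\qquad\sqrt{2L_T}\le2\ln T.\tag{10}$$

## Appendix B: Proof of Proposition 1

Two arms $x,z\in\mathcal D^i$ have each passed test (4) against the other, so $|f^i(x)-f^i(z)|\le(2\Lambda_i-1)(r(x)+r(z))$. Adding the two estimation errors gives (5).

Now suppose $x_t^*\in\mathcal D^{i-1}$. Take any $z\in\mathcal D^{i-1}$ and put $\rho=r(x_t^*)+r(z)$. Both arms lie in $\mathcal D^j$ for every $j<i$, so (5) bounds the maximum in (2) by $2\Lambda_{i-1}\rho$, where $\Lambda_0=0$. Thus

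$$f^i(z)-f^i(x_t^*)\le\rho+\mu^i(z)-\mu^i(x_t^*)\le(1+2\lambda\Lambda_{i-1})\rho=(2\Lambda_i-1)\rho.$$

So no step removes $x_t^*$. ∎

## Appendix C: Proof of Theorem 1

The algorithm is well defined, since each $\mathcal D^i$ is compact and contains a maximizer of $\hat y_t^i$ over $\mathcal D^{i-1}$. On the event (8), Proposition 1 gives $x_t^*\in\mathcal D^m$, so $w_t(x_t^*)\le w_t(x_t)$. Then (5) gives $\mu^i(x_t^*)-\mu^i(x_t)\le4\Lambda_iw_t(x_t)$. Sum over $t$ using (9). ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Work on the event (8). At every call of LOAF we have $0\le u_t^i-\mu^i\le2w_t\le2W$ on its input, so Proposition 1 applies with the choice (6). In particular, no call removes $x_t^*$.

If round $t$ calls LOAF, let $W$ be the parameter of the last call. Its output contains both $x_t$ and $x_t^*$, so their gap on objective $i$ is at most $4\Lambda_iW$ by (5). Here $W=T^{-1/2}$ if the round ends by (a), and $W=2^{-(s-1)}<2w_t(x_t)$ if it ends by (b) at stage $s$. In both cases,

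$$\mu^i(x_t^*)-\mu^i(x_t)\le4\Lambda_i\big(T^{-1/2}+2w_t(x_t)\big).\tag{11}$$

If round $t$ does not call LOAF, then $w_t(x_t)>2^{-s_0}$ and the gap is at most $2U$. So (11) still holds when $U\le4\cdot2^{-s_0}$, which for $s_0=1$ means $U\le2$. When $s_0=1$ and $U>2$, we instead bound the gap of such a round by $2U\le8Uw_t(x_t)^2$. Summing over $t$ with (9) proves (7).

It remains to compare (7) with (3). Let $T\ge2$ and $B=\gamma_T\ln T\sqrt{dT}$. By (10), the first term of (7) is at most $4\Lambda_i(\sqrt T+4B)$. The second vanishes if $U\le2$, and is at most $16B\le4\Lambda_i\cdot4B$ if $T\ge dU^2\gamma_T^2$. This gives (3), even with $8$ in place of $10$. For $T=1$, either condition forces $U\le2$, and then $R^i(1)\le2U\le4\Lambda_i$. This proves Theorem 2. ∎

In Corollary 1, the choice of $s_0$ ensures $U\le4\cdot2^{-s_0}$. For $d\ge2$, (11) then holds in every round, and $R^i(T)\le4\Lambda_i(\sqrt T+4B)$. For $d=1$, the adjusted widths are those obtained by appending a zero coordinate to every arm. This at most doubles $B$, so $R^i(T)\le4\Lambda_i(\sqrt T+8B)$. ∎

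## Appendix E: A Counterexample for $d=1$

Let $n$ be large and $h=2^{-7}$. Take $m=3$, $\lambda=10$, $R=h$, $U=2$, $T=n^2$, $\delta=e^{-n/5}$ and

$$(\theta_*^1,\theta_*^2,\theta_*^3)=h\cdot(1.4,\,-14,\,230).$$

The first objective has independent $N(0,h^2)$ noise, and the others have none. Let $\mathcal D_t=\{1\}$ for $t\le n$ and $\mathcal D_t=\{-1,0,\tfrac12\}$ afterwards. Then (1) and (2) hold, with $x_t^*=\tfrac12$ for $t>n$. Also $dU^2\gamma_T^2=O(n)$, which is less than $T$.

The estimator $\hat\theta_{n+1}^1$ is Gaussian with mean $1.4hn/(n+1)$ and variance $h^2n/(n+1)^2$. Hence the event $0\le\hat\theta_{n+1}^1\le0.8h$ has probability $e^{-(0.18+o(1))n}>\delta$. Assume it occurs.

Consider a round $t\in(n,T]$ in which $V_t$ and the estimators still have their values from round $n+1$. Uniformly in such $t$, we have $w_t(x)=(5^{-1/2}+o(1))h|x|$. In units of $h$, the upper confidence bounds and LOAF's tolerances are as follows for large $n$.

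| $i$ | $u_t^i(-1)$ | $u_t^i(0)$ | $u_t^i(\frac12)$ | tolerance, $s\le7$ | tolerance, $s=8$ |
|---|---|---|---|---|---|
| 1 | in $[-0.36,\,0.45]$ | $0$ | in $[0.22,\,0.63]$ | $\ge2$ | $1$ |
| 2 | in $[14.4,\,14.5]$ | $0$ | in $[-6.8,\,-6.7]$ | $\ge42$ | $21$ |
| 3 | in $[-230,\,-229]$ | $0$ | in $[115,\,116]$ | $\ge442$ | $221$ |

The largest width lies strictly between $T^{-1/2}$ and $2^{-8}$, so MTLO uses rule (c) at stages $1,\dots,8$, and the first seven remove nothing. At stage $8$, objective 1 removes nothing, objective 2 removes $\tfrac12$, and objective 3 removes $-1$. MTLO then plays $0$, which changes neither $V_t$ nor the estimators.

The same therefore happens in every round $t>n$, and $R^1(T)=0.7h(n^2-n)$. The right side of (3) is $O(n^{3/2}\ln n)$, so (3) fails with probability greater than $\delta$. ∎
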